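# Attribute-Blind Fair k-Center with Outliers: The Optimal Ratio of Pivot Matching Is 5

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Diao, Du, and Liu approach the fair k-center problem with outliers in two stages. They choose pivots without looking at the attributes, and then enforce fairness by a matching. They claim a ratio of 4. We determine how far this design can go. A *plan* is any family of weighted pivot neighborhoods fixed before the attributes are seen. We construct a 348-point metric on which no plan has a ratio below 5 when ties between maximum-weight matchings are broken arbitrarily. We also compute, in polynomial time, a plan with ratio 5 for every metric. The best previous attribute-blind ratio was 7. We then allow several plans, whose matched weights must certify the number of covered points. On $n$ points, the worst-case number of plans needed is 1 for ratios of at least 5, $n^{\Theta(1)}$ for ratios in $[3,5)$, and $2^{\Theta(n)}$ for ratios in $[1,3)$. These last two lower bounds also hold for arbitrary gross substitutes scores. Our lower bounds need no complexity assumption. They do not apply to algorithms that read the attributes first, for which ratio 3 is known.

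**Key words:** k-center problem; fairness constraints; outlier constraints; lower bound; matching

## 1 Introduction

A summary of a large dataset should be close to most of the data and should represent every demographic group. The fair k-center problem with outliers expresses both requirements. Each of the $n$ points of a metric space $(Q,\delta)$ has one of $m$ attributes. A center set is *fair* if it contains exactly $k_j$ points of attribute $j$ for each $j$. Its *cost* is the smallest radius at which it covers all but at most $z$ points. We write OPT for the minimum cost of a fair set.

Yuan et al. [1] separate the two requirements. Given a guess $d$ of OPT, they select pivots by the greedy method of Ref. [2], which ignores attributes. They then match the neighborhoods of these pivots to the quotas, as in Ref. [3]. This separation is useful: the first stage needs no sensitive information, and its result can be reused when the attributes or quotas change. To find what the separation costs, we let the first stage be arbitrary.

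**Definition 1** A *plan* for $(Q,\delta,d)$ consists of a finite set $P$ of pivots and, for each $p\in P$, a neighborhood $N_p\subseteq Q$ and a weight $w_p\geqslant 0$. The *score* $g(S)$ of $S\subseteq Q$ is the maximum total weight of a set of pivots that can be matched to distinct points of $S$, each pivot $p$ to a point of $N_p$. Once the attributes are given, an *output* is any fair set of maximum score. For given quotas and $z$, the plan has *ratio* $\alpha$ if, for every assignment of attributes with $\mathrm{OPT}\leqslant d$, every output has cost at most $\alpha d$.

The neighborhoods may overlap and need not be balls. Neither the number of pivots nor the time to compute them is limited. The centralized algorithm of Ref. [1] uses the plan with $k$ greedy pivots, unit weights, and balls of radius $d$.

That algorithm does not achieve its claimed ratio of 4, as a small example in Section 4.1 shows. Our main results say that no other plan achieves it either, and they identify what can be achieved.

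- **One plan cannot beat 5** (Theorem 1). This holds with three attributes and six centers, even if the plan knows OPT, the quotas, and $z$.
- **One plan achieves 5** (Theorem 2). It is computed in polynomial time from $(Q,\delta,d)$ alone, and it serves all attributes, quotas, and values of $z$.
- **A few certifying plans cannot beat 5** (Theorem 3). Suppose that we try several plans and rely on their scores to certify coverage (Definition 3). For a ratio in $[3,5)$, we need $\Omega(n^{1/6})$ plans in the worst case, and $O(n^2)$ suffice. Below 3, exponentially many are needed.

The two kinds of lower bound complement each other. Theorem 1 places no condition on the weights, but it treats ties in the worst case. Theorem 3 requires certifying scores, but it does not depend on tie-breaking and allows scores much more general than matchings.

## 2 Related Work

Fair k-center was proposed for data summarization in Ref. [4]. With outliers, it is a special case of robust matroid center. The closest work to ours is Ref. [5], which gave a 7-approximation for that problem. Its pivots, neighborhoods, and weights do not depend on the matroid, so they form a plan with ratio 7. To our knowledge, this was the best ratio known for a plan, and no lower bound above 3 was known.

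Better ratios were obtained by using the constraints to select the pivots. References [6, 7] gave 3-approximations based on linear programming. Reference [8] gave a combinatorial 5-approximation whose greedy selection consults the matroid, so it is not attribute-blind. A ratio below 3 is NP-hard for fair k-center even without outliers [9]. Reference [3] proved a lower bound of 4 for a class of distributed algorithms, where the restriction is on communication.

We use several known ideas. Separated pivot sets go back to Ref. [10], and Refs. [6, 7] select them in an order given by a fractional solution. Our order comes instead from a sequence of fractional packings. The way these packings meet the clusters is analogous to the way antichains meet chains in the Greene–Kleitman theorem [11], and the replacement argument in Lemma 4 is of the kind used for vertex packings in Ref. [12]. The random pivots in Lemma 8 follow the rule of Ref. [13]. Lemmas 1 and 2 are forms of classical facts about assignments [14], and we include their proofs. Reference [15] studied the approximation of submodular functions by gross substitutes valuations, with a loss in value. Here the loss is in the radius.

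Section 3 fixes notation and collects properties of scores. Section 4 proves the results, and Section 5 lists the remaining questions.

## 3 Preliminary

Let $B(S,r)$ be the set of points within distance $r$ of $S$, and let $C_r(S)=|B(S,r)|$. Thus $S$ has cost at most $r$ exactly when $C_r(S)\geqslant n-z$. We write $A+x$ and $A-x$ for adding and removing a point, and we omit braces around single points. We put $k=\sum_j k_j$ and assume that a fair set exists.

An output of a plan can be found by a maximum-weight flow through pivots, points, and attributes, with capacities $1$, $1$, and $k_j$, respectively. Unused quotas are then filled arbitrarily. For standard facts on flows, matchings, and matroids, see Ref. [16].

**Definition 2** An *exchange score* is a subadditive function $g:2^Q\to\mathbf R_{\geqslant0}$ with $g(\varnothing)=0$ such that, for all $A\subseteq Q$ and $x\notin A$,

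$$g(x)+g(A)\leqslant\max\Big\{g(A+x),\ \max_{y\in A}\big[g(y)+g(A+x-y)\big]\Big\}.\tag{1}$$

Inequality (1) is a special case of the exchange axiom that characterizes gross substitutes [17]. Every monotone gross substitutes valuation with $g(\varnothing)=0$ is also subadditive, so it is an exchange score.

**Lemma 1** The score of a plan is an exchange score. This remains true if each pair $(p,s)$ with $s\in N_p$ has its own nonnegative weight.

**Proof** A matching of $A\cup A'$ splits into a matching of $A$ and a matching of $A'$, which gives subadditivity. For (1), take optimal matchings of $x$ and of $A$. If they share no pivot, their union is a matching of $A+x$. Otherwise, the pivot of $x$ is matched to some $y\in A$. Swapping these two edges gives matchings of $y$ and of $A+x-y$ with the same total weight. ■

For a plan and a threshold $\tau>0$, put

$$\mu(x\mid A)=g(A+x)-g(A),\qquad \mathrm{cl}_\tau(A)=\{x:\mu(x\mid A)<\tau\}.$$

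**Lemma 2** The following statements hold for every plan.

(a) Each $\mathrm{cl}_\tau$ is the closure operator of a matroid on $Q$. In particular, $\mu(x\mid A)$ does not increase when $A$ grows.

(b) If $\mu(x\mid A)>\mu(y\mid A)$, then $\mu(y\mid A+x)=\mu(y\mid A)$.

**Proof** Let $P_\tau=\{p:w_p\geqslant\tau\}$, and let $r_\tau(A)$ be the maximum size of a matching between $A$ and $P_\tau$. This is the rank function of a transversal matroid on $Q$. For fixed $A$, the matchable sets of pivots also form a matroid. The greedy algorithm on that matroid gives a matching $M$ of $A$ whose restriction $M_\tau$ to $P_\tau$ is maximum for every $\tau$. Hence $g(A)=\int_0^\infty r_\tau(A)\,\mathrm d\tau$.

Suppose that $r_\tau(A+x)>r_\tau(A)$. Then an $M_\tau$-augmenting path runs from $x$ to an unmatched pivot of $P_\tau$. The same path augments $M_{\tau'}$ for every $\tau'<\tau$. The thresholds at which $x$ increases the rank therefore form a possibly empty interval $(0,\tau_0]$. The integral formula gives $\tau_0=\mu(x\mid A)$, which proves (a).

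For (b), let $\tau=\mu(x\mid A)$. Since $y\in\mathrm{cl}_\tau(A)$, we have $\mathrm{cl}_\tau(A+y)=\mathrm{cl}_\tau(A)$, and this set does not contain $x$. Thus $\mu(x\mid A+y)=\mu(x\mid A)$. Expanding $g(A+x+y)-g(A)$ in both orders proves (b). ■

**Definition 3** A list of scores $g_1,\ldots,g_L$ is *$\alpha$-certifying* for $(Q,\delta,d)$ if

$$C_d(S)\leqslant\max_{1\leqslant \ell\leqslant L}g_\ell(S)\leqslant C_{\alpha d}(S)\quad\text{for all }S\subseteq Q.\tag{2}$$

To use such a list, we maximize each score over the fair sets and accept a set whose score reaches $n-z$. By the right inequality, an accepted set has cost at most $\alpha d$. By the left inequality, some set is accepted whenever $\mathrm{OPT}\leqslant d$.

The left inequality is also necessary for this last guarantee. Give $S$ one attribute with quota $|S|$, give the other points a second attribute with quota zero, and take $z=n-C_d(S)$. Then $S$ is the only fair set.

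## 4 Problem and Algorithm

### 4.1 The unweighted greedy plan

We first check the algorithms of Ref. [1]. Take three groups $A_1,A_2,A_3$ with 4, 3, and 1 points. Distinct points are at distance 1 within a group and at distance $D>11$ across groups. The points of $A_1\cup A_2$ have attribute 1, and the point of $A_3$ has attribute 2. Let $k_1=k_2=1$ and $z=3$. Centers in $A_1$ and $A_3$ give $\mathrm{OPT}=1$.

With $d=1$, Algorithm 4 of Ref. [1] places its pivots in $A_1$ and $A_2$. Both neighborhoods contain only attribute 1. A maximum matching therefore has one edge, and it may use the pivot in $A_2$. The resulting fair set has cost $D$. The distributed Algorithm 7 of Ref. [1], run with one machine, selects the same two groups and can fail in the same way.

Thus neither algorithm has a bounded ratio as stated. Their analyses assume that every pivot is within distance $d$ of an optimal center, but a pivot may be an outlier of the optimal solution. Weights would repair this example. The next example cannot be repaired by any choice of weights or neighborhoods.

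### 4.2 Lower bound for one plan

All the remaining hard instances are graphs. The distance between two vertices is the smaller of 5 and their shortest-path distance, and $d=1$. In particular, different components are at distance 5, and $C_\alpha\leqslant C_4$ for $\alpha<5$.

The *spider* with parameters $(t,a,h)$, where $t\geqslant2$, has a hub $v$ and $t$ legs of the form

$$v\ \text{---}\ U_i\ \text{---}\ f_i\ \text{---}\ H_i\ \text{---}\ c_i\qquad(1\leqslant i\leqslant t).$$

Here $f_i$ and $c_i$ are single vertices. The set $U_i$ has $a$ vertices, each adjacent exactly to $v$ and $f_i$. The set $H_i$ has $h$ vertices, each adjacent exactly to $f_i$ and $c_i$. The spider has $n_0=1+t(a+h+2)$ vertices. Put $F=\{f_1,\ldots,f_t\}$ and $F_i=F-f_i+c_i$.

**Lemma 3** For $i\neq j$,

$$C_1(v)=ta+1,\qquad C_1(F)=n_0-t-1,\qquad C_1(F_i)=n_0-t-a-1,$$

$$C_4(c_i)=h+a+3,\qquad C_4(f_i)=ta+t+h+2,\qquad C_4(F-f_j+c_i)=n_0-h-1.$$

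**Proof** The first line counts closed neighborhoods. At radius 4, the vertex $c_i$ reaches exactly its own leg and the hub. The vertex $f_i$ reaches the whole spider except the sets $H_j+c_j$ with $j\neq i$. Consequently, $F-f_j+c_i$ misses exactly $H_j+c_j$. ■

The obstruction is as follows. A plan must value the hub more highly than any $c_i$. Since $F$ covers nearly everything, this high value must already be available to $F$. But $c_i$ can replace $f_i$ in $F$, and it can replace no other member. We will see that this makes the high value available to the points $c_i$ as well. Some extra cliques let us force all these comparisons with a single choice of quotas and $z$.

**Theorem 1** There is a metric on 348 points with the following property. For $d=1$, quotas $(4,1,1)$, and $z=107$, every plan has an output of cost 5 under some assignment of attributes with $\mathrm{OPT}=1$.

**Proof** The graph is the disjoint union of the following components:

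- a spider with $(t,a,h)=(4,10,15)$, which has 109 vertices;
- a clique of 39 vertices, one of which is called $b$;
- four cliques of 23 vertices, from each of which we take one vertex to form a set $R$;
- a clique $\Omega$ of 108 vertices.

Thus $n=348$ and $n-z=133+|\Omega|$. Suppose that some plan has no output of cost 5 under any assignment with $\mathrm{OPT}=1$.

*Step 1: Forced comparisons.* Consider the following triples $(T,x,y)$, where $i\neq j$. In each of them $|T|=4$. The coverage values follow from Lemma 3.

| Row | $T$ | $x$ | $C_1(T+x)$ | $y$ | $C_4(T+y)$ |
|---|---|---|---|---|---|
| 1 | $R$ | $v$ | 133 | $b$ or $c_i$ | $\leqslant131$ |
| 2 | $F$ | $b$ | 143 | $v$ or a point of $R$ | $\leqslant132$ |
| 3 | $F_i$ | $b$ | 133 | $f_i$ or a point of $R$ | $\leqslant132$ |
| 4 | $F_i-f_j+b$ | $f_j$ | 133 | $f_i$ | $132$ |

For such a triple, give attribute 1 to $T$, attribute 2 to $x$ and $y$, and attribute 3 to all other points. For $o\in\Omega$, the fair set $T+x+o$ has cost 1, which is optimal. The fair set $T+y+o$ has cost 5. A fair set disjoint from $\Omega$ also has cost 5, because $|\Omega|>z$. Every output must therefore have the form $T+x+o$, and so

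$$\max_{o\in\Omega}g(T+x+o)>\max_{o\in\Omega}g(T+y+o).$$

Merge $\Omega$ into one point $\omega$, which belongs to $N_p$ whenever $N_p$ meets $\Omega$. In the merged plan, $g(A+\omega)=\max_{o\in\Omega}g(A+o)$ for all $A\subseteq Q\setminus\Omega$. For the rest of the proof, redefine

$$\mu(x\mid A)=g(A+\omega+x)-g(A+\omega),$$

and define $\mathrm{cl}_\tau$ accordingly. Lemma 2 still holds, with $\omega$ contracted in each matroid. Every triple in the table satisfies

$$\mu(x\mid T)>\mu(y\mid T).\tag{3}$$

Let $\sigma=\mu(v\mid R)$. By Row 1, we have $\sigma>0$ and

$$b,c_1,\ldots,c_4\in\mathrm{cl}_\sigma(R),\qquad v\notin\mathrm{cl}_\sigma(R).\tag{4}$$

*Step 2: We have $\mu(v\mid F)<\sigma$ and $\mu(f_i\mid F_i)<\sigma$.* Let $T$ be $F$ or $F_i$, and put $\tau=\mu(b\mid T)$. By Row 2 or Row 3, we have $\tau>0$ and $R\subseteq\mathrm{cl}_\tau(T)$. Since $b\notin\mathrm{cl}_\tau(T)$, it follows that $b\notin\mathrm{cl}_\tau(R)$. Hence $\tau\leqslant\mu(b\mid R)<\sigma$. Applying (3) with $y=v$ in Row 2, or with $y=f_i$ in Row 3, completes this step.

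*Step 3: We have $f_i\in\mathrm{cl}_\sigma(\{b,c_i\})$.* Put $G=F_i+b$ and $\lambda=\mu(f_i\mid G)$. Step 2 and Lemma 2(a) give $\lambda<\sigma$. For each $j\neq i$, Row 4 and Lemma 2(b) give

$$\lambda=\mu(f_i\mid G-f_j)<\mu(f_j\mid G-f_j).$$

Let $\tau$ be the minimum of $\sigma$ and the three numbers $\mu(f_j\mid G-f_j)$. Then $\lambda<\tau\leqslant\sigma$, and

$$f_i\in\mathrm{cl}_\tau(G-f_j),\qquad f_j\notin\mathrm{cl}_\tau(G-f_j)\qquad(j\neq i).\tag{5}$$

Choose a minimal set $K\subseteq G$ with $f_i\in\mathrm{cl}_\tau(K)$. If $K$ contained some $f_j$, the exchange property of matroid closure would give

$$f_j\in\mathrm{cl}_\tau(K-f_j+f_i)\subseteq\mathrm{cl}_\tau(G-f_j),$$

contrary to (5). So $K\subseteq\{b,c_i\}$, and $\mu(f_i\mid\{b,c_i\})<\tau\leqslant\sigma$.

Step 3 and (4) imply $F\subseteq\mathrm{cl}_\sigma(R)$. Step 2 then gives $v\in\mathrm{cl}_\sigma(F)\subseteq\mathrm{cl}_\sigma(R)$, which contradicts (4). ■

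The same proof works with six attributes and all quotas equal to one: give each point of $T$ its own attribute.

### 4.3 A plan with ratio 5

We now show that Theorem 1 is tight. For $A\subseteq Q$, let $\mathrm{LP}(A)$ be the packing program

$$\max\sum_{q\in Q}x_q\quad\text{subject to}\quad\sum_{q\in B(c,d)}x_q\leqslant1\ \ (c\in Q),\qquad x\geqslant0,\qquad x_q=0\ \ (q\notin A).$$

Algorithm 1 gives each point one unit of mass and drains the mass at rates given by optimal packings. Points that empty last have priority as pivots. The drained mass is sent to nearby pivots and becomes their weight.

**Algorithm 1 BlindPlan $(Q,d)$**

> **Input:** Metric space $(Q,\delta)$ and radius $d$
>
> **Step 1:** Set $\rho_q\leftarrow1$ for all $q\in Q$.
>
> **Step 2:** For phases $j=1,2,\ldots$, while $A_j=\{q:\rho_q>0\}$ is nonempty, find an optimal vertex $x^j$ of $\mathrm{LP}(A_j)$, set $\lambda_j\leftarrow\min\{\rho_q/x_q^j:x^j_q>0\}$, and set $\rho\leftarrow\rho-\lambda_jx^j$.
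>
> **Step 3:** Let $\mathrm{last}(q)=\max\{j:q\in A_j\}$. Starting with $P=\varnothing$, scan the points in nonincreasing order of $\mathrm{last}(q)$. Add a point to $P$ if it is farther than $2d$ from all current pivots.
>
> **Step 4:** For each phase $j$, compute the assignment $\varphi^j$ of Lemma 4.
>
> **Step 5:** For each $p\in P$, set $w_p\leftarrow\sum_j\lambda_j\sum_q\varphi^j(q,p)$ and $N_p\leftarrow B(p,3d)$.
>
> **Output:** The plan $(N_p,w_p)_{p\in P}$

Each phase empties at least one point, so there are at most $n$ phases. At the end, $\sum_j\lambda_jx^j_q=1$ for every $q$.

**Lemma 4** For each phase $j$, there are numbers $\varphi^j(q,p)\geqslant0$, nonzero only if $p\in P\cap A_j$ and $\delta(q,p)\leqslant2d$, such that

$$\sum_p\varphi^j(q,p)=x^j_q\quad(q\in Q),\qquad\sum_q\varphi^j(q,p)\geqslant1\quad(p\in P\cap A_j).$$

**Proof** Let $P'\subseteq P\cap A_j$. Modify $x^j$ by setting it to 1 on $P'$ and to 0 on the rest of $B(P',2d)$. A ball of radius $d$ that contains a pivot $p\in P'$ contains no other pivot and lies inside $B(p,2d)$. Its new load is therefore 1. The load of every other ball does not increase. The modified vector is feasible, so the optimality of $x^j$ gives

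$$\sum_{q\in B(P',2d)}x^j_q\geqslant|P'|.$$

This is Hall's condition for supplies $x^j_q$ and unit demands at $P\cap A_j$. Hence these demands can be met along pairs at distance at most $2d$.

If a point $q$ has supply left over, then $q\in A_j$. By Step 3, some pivot $p$ satisfies $\delta(q,p)\leqslant2d$ and $\mathrm{last}(p)\geqslant\mathrm{last}(q)\geqslant j$. Send the remaining supply of $q$ to this pivot. ■

**Theorem 2** The score of the plan computed by Algorithm 1 satisfies

$$C_d(S)\leqslant g(S)\leqslant C_{5d}(S)\quad\text{for all }S\subseteq Q.$$

Consequently, the plan has ratio 5 for all quotas and all $z$.

**Proof** Each point contributes a total of one unit to the weights, so $\sum_pw_p=n$. If a pivot is matched to $c\in S$, then every point that contributes to its weight is within $2d+3d$ of $c$. This proves $g(S)\leqslant C_{5d}(S)$.

For the other inequality, we use duality for maximum-weight bipartite matching. There are numbers $\xi_c\geqslant0$ for $c\in S$ and $\zeta_p\geqslant0$ for $p\in P$ such that

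$$g(S)=\sum_c\xi_c+\sum_p\zeta_p,\qquad\xi_c+\zeta_p\geqslant w_p\quad(c\in S\cap N_p).$$

Put $y_p=\max\{0,w_p-\zeta_p\}$. Then $0\leqslant y_p\leqslant w_p$, and $y_p\leqslant\xi_c$ for every $c\in S\cap N_p$. Moreover,

$$g(S)\geqslant\sum_c\xi_c+n-\sum_py_p.\tag{6}$$

Place the phases consecutively on a time axis starting at 0, with phase $j$ lasting $\lambda_j$. During phase $j$, let $q$ send mass to $p$ at rate $\varphi^j(q,p)$. Call mass *early* if it reaches its pivot $p$ by time $y_p$. We bound the total early mass $E$ in two ways.

A pivot $p$ receives mass at rate at least 1 until the end of phase $\mathrm{last}(p)$. By then it has received all of $w_p$. So it receives at least $\min\{y_p,w_p\}=y_p$ early mass, and $E\geqslant\sum_py_p$.

Now fix $c\in S$. A point of $B(c,d)$ sends mass only to pivots $p$ within $3d$ of $c$, and these have $y_p\leqslant\xi_c$. All the early mass from $B(c,d)$ thus leaves by time $\xi_c$. By the packing constraint, mass leaves this ball at rate at most 1, so the ball sends at most $\xi_c$ early mass. Each point outside $B(S,d)$ sends at most one unit. Therefore

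$$\sum_py_p\leqslant E\leqslant\sum_c\xi_c+n-C_d(S).$$

Together with (6), this gives $g(S)\geqslant C_d(S)$.

Finally, suppose that a fair set $S^*$ has cost at most $d$. Every output $S$ then satisfies $C_{5d}(S)\geqslant g(S)\geqslant g(S^*)\geqslant C_d(S^*)\geqslant n-z$. ■

**Lemma 5** Algorithm 1 runs in polynomial time.

**Proof** It solves at most $n$ linear programs and $n$ flow problems. Each $x^j$ is a vertex of a polytope with 0–1 data, so it has polynomial bit length. For each $j$, choose a point $q_j$ emptied in phase $j$. The durations solve the nonsingular triangular system $\sum_{i\leqslant j}\lambda_ix^i_{q_j}=1$, so they also have polynomial bit length. ■

If OPT is unknown, we prepare a plan for each of the $O(n^2)$ distances $d$. Once the attributes arrive, we use the smallest $d$ whose maximum fair score reaches $n-z$. By Theorem 2, this $d$ is at most OPT, and its outputs have cost at most $5\,\mathrm{OPT}$.

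### 4.4 Lists of plans

We next ask whether a short certifying list can do better than one plan. For a score $g$, call $\Delta(S)=g(S)-C_1(S)$ the *surplus* of $S$. The following lemma shows that on a large spider, a score bounded by $C_4$ has a large deficit either at the hub or at one of the sets $F_i$.

**Lemma 6** Consider a spider with $t$ even, $a=t$, and $h=t^2/2$. Let $g\leqslant C_4$ be an exchange score on it, and put $\eta=2t+1$. Then $\Delta(F_j)\leqslant\eta$ for every $j$, and some index $i$ satisfies

$$\Delta(v)+3\Delta(F_i)\leqslant3\eta+t+2-t^2/2.$$

**Proof** The first statement follows from $C_1(F_j)=n_0-\eta$ and $g\leqslant n_0$.

Choose $i$ to maximize $g(f_i)$. Put $\gamma=g(f_i)$, $\kappa=h+a+3$, and $e=n_0-g(F_i)\geqslant0$. By Lemma 3, we have $g(c_i)\leqslant\kappa$ and $\max\{\gamma,\kappa\}\leqslant ta+t+h+2$. Applying (1) to $v$ and $F_i$ gives

$$g(v)\leqslant e+\max\{\gamma,\kappa\}.\tag{7}$$

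Next apply (1) to $f_i$ and $F_i$. Since $g(F-f_j+c_i)\leqslant n_0-h-1$ for $j\neq i$, we obtain

$$\gamma+n_0-e\leqslant\max\{\kappa+n_0,\ \gamma+n_0-h-1\}.$$

So $\gamma\leqslant e+\kappa$ or $e\geqslant h+1$. In the first case, (7) gives

$$\Delta(v)-3e\leqslant\kappa-ta-1=t+2-t^2/2.$$

In the second case, it gives

$$\Delta(v)-3e\leqslant t+h+1-2e\leqslant t-1-t^2/2.$$

The lemma follows because $\Delta(F_i)=\eta-e$. ■

A set on which one score has a deficit may give another score a surplus. We use many spiders to obtain one set on which every score of the list has a deficit.

**Lemma 7** For every $L\geqslant1$, there is a metric on at most $(16L)^6$ points that has no $\alpha$-certifying list of $L$ exchange scores for $d=1$ and any $\alpha<5$.

**Proof** Use the spider of Lemma 6 with $t=16L$. It has $n_0=t^3/2+t^2+2t+1\leqslant t^3$ vertices. Take $n_0$ disjoint copies, so that there are at most $t^6$ points. Let $g_1,\ldots,g_L\leqslant C_4$ be exchange scores, with surpluses $\Delta_1,\ldots,\Delta_L$.

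In each copy, call $\{v\},F_1,\ldots,F_t$ its *tests*. Let $i(\ell)$ be the index given by Lemma 6 for the restriction of $g_\ell$ to this copy. Put weight 1 on $\{v\}$ and, for each $\ell$, add weight 3 to $F_{i(\ell)}$. For every score of the list, the weighted sum of surpluses is at most

$$3L\eta+t+2-t^2/2=-32L^2+19L+2\leqslant-11L^2.$$

The total weight is $3L+1\leqslant4L$, so the weighted average is less than $-2L$. Hence the following system is feasible, where $s$ ranges over the copies and $A$ over the tests of copy $s$:

$$y_{s,A}\geqslant0,\qquad\sum_Ay_{s,A}=1\ \ \text{for all }s,\qquad\sum_{s,A}y_{s,A}\Delta_\ell(A)\leqslant-2Ln_0\ \ \text{for all }\ell.$$

A vertex of this polytope has at most $n_0+L$ nonzero coordinates. Every copy has at least one, so at most $L$ copies have more than one. Discard those copies. Every test has surplus at least $-n_0$, so each of the $L$ sums rises by at most $Ln_0$ and remains negative.

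Each remaining copy $s$ selects a single test $A_s$. Let $S$ be their union. By subadditivity, for every $\ell$,

$$g_\ell(S)\leqslant\sum_sg_\ell(A_s)<\sum_sC_1(A_s)=C_1(S).$$

This violates (2). ■

Knowing $k$ and $z$ in advance does not remove this obstruction. Let $n_1$ be the size of the metric above, and add $n_1$ isolated edges and $2n_1$ isolated vertices. Extend $S$ by one endpoint from each of $n_1-C_1(S)+|S|$ edges and by $n_1+C_1(S)-2|S|$ isolated vertices. By subadditivity, every surplus remains negative. The extended set always has $2n_1$ centers and leaves exactly $2n_1$ points uncovered at radius 1.

**Lemma 8** Every $(Q,\delta,d)$ has a 3-certifying list of $n(n+1)$ plans.

**Proof** Repeatedly choose a uniformly random remaining point $p$ as a pivot. Let it absorb and remove all remaining points within $2d$, including itself. Let $w_p$ be their number, with $w_p=0$ for points that are not pivots, and put $N_p=B(p,d)$. The neighborhoods of the pivots are disjoint, so

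$$g(S)=\sum_{p\in B(S,d)}w_p\leqslant C_{3d}(S).$$

As long as two points $p$ and $q$ both remain, they are equally likely to be chosen next. Thus $\Pr[p\text{ absorbs }q]=\Pr[q\text{ absorbs }p]$. Summing over $q$ gives $\mathbf E[w_p]=1$, and hence $\mathbf E[g(S)]=C_d(S)$.

The integer $g(S)-C_d(S)$ has mean zero and is at most $n$. It is therefore nonnegative with probability at least $1/(n+1)$. Among $n(n+1)$ independent plans, all fail on a fixed $S$ with probability at most $\mathrm e^{-n}$. A union bound over the $2^n$ sets completes the proof. ■

We can now state the full trade-off. Let $L_\alpha(n)$ be the least $L$ such that every $n$-point metric, with every radius $d$, has an $\alpha$-certifying list of $L$ plans.

**Theorem 3** The following bounds hold.

(a) If $\alpha\geqslant5$, then $L_\alpha(n)=1$.

(b) If $3\leqslant\alpha<5$, then $\lfloor n^{1/6}/16\rfloor<L_\alpha(n)\leqslant n(n+1)$.

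(c) If $1\leqslant\alpha<3$, then $\mathrm e^{\lfloor n/31\rfloor/8}\leqslant L_\alpha(n)\leqslant2^n$.

The lower bounds also hold for lists of arbitrary exchange scores.

**Proof** Part (a) is Theorem 2. Part (b) follows from Lemmas 1, 7, and 8, after adding isolated vertices to reach exactly $n$ points.

For the upper bound in (c), use one plan for each $S\subseteq Q$. Assign every point of $B(S,d)$ to a nearest point of $S$. Make each $s\in S$ a pivot with neighborhood $\{s\}$ and weight equal to the number of points assigned to it. This score is bounded by $C_d$ and equals $C_d$ at $S$.

For the lower bound in (c), take three vertices $x,y,x'$. Add 14 common neighbors of $x$ and $y$, and 14 common neighbors of $y$ and $x'$. In this 31-vertex graph,

$$C_1(y)=29,\qquad C_1(\{x,x'\})=30,\qquad C_2(x)=C_2(x')=16.$$

For an exchange score $g\leqslant C_2$, inequality (1) gives $g(y)+g(\{x,x'\})\leqslant16+31=47$. So one of the two tests $\{y\}$ and $\{x,x'\}$ has surplus at most $-6$. Designate one such test as *poor* for $g$. The other test has surplus at most 2.

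Take $M=\lfloor n/31\rfloor$ copies of this graph, and fill up with isolated vertices. Form $S$ by choosing one test in each copy, uniformly and independently. By subadditivity, $g(S)\geqslant C_1(S)$ requires that at most $M/4$ of the chosen tests be poor for $g$. By Hoeffding's inequality, this has probability at most $\mathrm e^{-M/8}$. A certifying list must succeed for every $S$, so it has at least $\mathrm e^{M/8}$ members. ■

## 5 Conclusion

Choosing pivots before seeing the attributes, and then enforcing fairness by one maximum-weight matching with arbitrary ties, has optimal ratio exactly 5. The ratio 4 claimed in Ref. [1] is therefore out of reach for this design, while the ratio 7 of Ref. [5] can be improved. With certifying scores, any ratio below 5 requires polynomially many plans in the worst case, and polynomially many already give ratio 3.

Two questions remain. The first is the exponent in Theorem 3(b), which lies between $1/6$ and 2. The second concerns scores that need not certify coverage. Theorem 1 rules out one such score with weights on the pivots. We do not know whether weights on individual pivot–point pairs, or the best of a constant number of plans judged by their true cost, can achieve a ratio below 5.
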